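# The Price of Shared Parameters: Non-Parametric Fine-Tuning Can Need Exponentially Fewer Dimensions for Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

A retriever can be adapted to a corpus by tuning parameters that all records share, or non-parametrically, by moving each record's embedding. We prove that the first approach can need exponentially larger embeddings than the second, whatever the architecture, training data and computation. Consider $n$ records that some unit embeddings retrieve correctly with a small margin $\rho$. Non-parametric fine-tuning reaches top-1 error $\varepsilon$ in dimension $O(\rho^{-2}\log(n/\varepsilon))$. We show that a dual encoder that processes records one at a time needs worst-case dimension $(n/\varepsilon)^{\Theta(1/\rho^2)}$, for large $n$ and $\varepsilon\le c\rho^2$, where $c>0$ is an absolute constant. This holds even if the encoder knows each record's exact query distribution, and even if $c\rho^6n$ bits of its parameters are chosen with full knowledge of the corpus. For fixed $\rho$, tuning a number of bits linear in $n$ thus leaves the order of the exponent unchanged, while a logarithmic factor more makes the dimension logarithmic. The lower bound extends to every architecture that scores records separately, with pseudo-dimension in place of dimension. For this larger class we find the exact exponent. If each record's queries lie in a ball of radius $R$, their convex hulls are $\delta$ apart, and $R^2/\delta^2>1$ is not an integer, the exponent is $\lfloor R^2/\delta^2\rfloor$.

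## 1 Introduction

Dense retrieval embeds each record of a corpus as a vector, and answers a query with the record of highest inner product. The vectors usually come from an encoder that reads one record at a time. To adapt the system to a corpus, one can fine-tune the encoder or train an adaptor on its output. In both cases, everything that a record's vector knows about the other records passes through one shared set of parameters.

Zeighami, Wellmer and Parameswaran (2024) proposed *non-parametric* fine-tuning, in which the stored vectors are themselves the variables. They formulated the problem MaxA-EFT of moving these vectors to maximize accuracy. Their NUDGE methods, which solve constrained variants in closed form, outperformed parametric fine-tuning in experiments. This raises a basic question. *Is non-parametric fine-tuning inherently more powerful, or would a good enough shared encoder do as well?*

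An encoder can fail simply because it does not know which queries a record answers. We remove this obstacle by giving it the record's exact query distribution. We also allow unlimited computation, real-valued embeddings of unlimited precision, and a fine-tuner that sees the whole corpus. The remaining difficulty is to make the scores of different records comparable. We show that this difficulty alone can force an exponential increase in dimension (Table 1).

| Method | Bits tuned on the corpus | Worst-case dimension |
|---|---|---|
| Best encoder without fine-tuning | $0$ | $(n/\varepsilon)^{\Theta(1/\rho^2)}$ |
| Best shared-parameter fine-tuning | at most $c\rho^6 n$ | $(n/\varepsilon)^{\Theta(1/\rho^2)}$ |
| Non-parametric fine-tuning | $O(n\rho^{-2}\log(n/\varepsilon))$ | $O(\rho^{-2}\log(n/\varepsilon))$ |

*Table 1: Dimension needed for top-1 error $\varepsilon$ on corpora of margin $\rho\le1/6$, when $\varepsilon\le c\rho^2$ and $n\ge1/(c\rho^6)$. The lower bounds are new. The upper bounds follow from standard hashing.*

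Analyses of embedding dimension commonly ask whether good vectors *exist* for a given corpus. Our result shows that existence can be exponentially far from what an encoder can produce. For a small constant margin, the vector of a single record must have more coordinates than the whole non-parametric index has bits.

**Contributions and Overview.**

- We define a model that includes encoder fine-tuning, adaptors, multi-vector indexes and the closed-form NUDGE updates (Sec. 3.1).
- We prove a lower bound of order $(n/\varepsilon)^T$ for every fixed $T$ and small enough $\varepsilon$. It holds on corpora of margin $\Omega(T^{-1/2})$ and tolerates $\Omega(n/T^3)$ tuned bits. On the same corpora, an arbitrarily small non-parametric change to pre-trained embeddings gives zero error (Sec. 3.2).
- We give matching upper bounds. For dual encoders they match up to a constant in the exponent. For general scoring functions, a multi-vector index attains the exact exponent when $R^2/\delta^2$ is not an integer (Sec. 3.3).

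## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. Norms are Euclidean. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute unless a subscript says otherwise.

**Corpora.** Queries are unit vectors in $\mathbb R^d$. A *record* is described by the finitely supported distribution $P_i$ of the queries that it answers. A *corpus* is a list $(P_1,\dots,P_n)$ with $n\ge2$.

**Retrieval Error.** Given scoring functions $f_1,\dots,f_n$, record $j$ *outranks* record $i$ at $q$ if $f_j(q)>f_i(q)$, or if the scores are equal and $j<i$. The error is

$$\mathrm{err}=\frac1n\sum_{i\in[n]}\Pr_{q\sim P_i}[\text{some record outranks } i \text{ at } q].$$

**Margin and Separation.** A corpus has *margin* $\rho$ if there are unit vectors $w_1,\dots,w_n$ such that

$$q\cdot w_i\ge q\cdot w_j+\rho\qquad\text{for all } j\ne i \text{ and } q\in\operatorname{supp}P_i .$$

Let $K_i$ be the convex hull of $\operatorname{supp}P_i$. The corpus is *$(R,\delta)$-separated* if each $K_i$ lies in a ball of radius $R$, and any two of these hulls are at distance at least $\delta$.

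**Pseudo-Dimension.** The pseudo-dimension of a family $\mathcal F$ of real functions is the VC dimension of the sets $\{(q,t):f(q)\ge t\}$, $f\in\mathcal F$. Using $>$ in place of $\ge$ gives the same value. It is at most $D$ if $\mathcal F$ lies in a linear space of dimension $D$, or if $|\mathcal F|\le2^D$ (Anthony and Bartlett, 1999, Ch. 11).

## 3 Shared-Parameter Fine-Tuning

Sec. 3.1 states the problem, Sec. 3.2 gives the lower bound, and Sec. 3.3 gives the upper bounds. Full proofs are in Appx. B.

### 3.1 The Shared-Parameter Fine-Tuning Problem

A *retriever with $s$ shared bits and capacity $D\ge1$* uses public randomness $\omega$, independent of the corpus, and has two stages.

1. A **fine-tuner** sees $\omega$ and the whole corpus. It outputs $\theta\in\{0,1\}^s$.
2. An **encoder** maps $(\omega,\theta,i,P_i)$ to a scoring function $f_i$. This function belongs to a family $\mathcal F_{\omega,\theta,i}$ of pseudo-dimension at most $D$.

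Both maps are arbitrary. They may be designed for known values of $n,d,\varepsilon,\rho,R$ and $\delta$. The retriever has *error at most $\varepsilon$ on a class* if $\mathbb E_\omega\,\mathrm{err}\le\varepsilon$ for every corpus in the class.

A *dual encoder of dimension $D$* is the special case

$$f_i(q)=\phi_{\omega,\theta}(q)\cdot\psi_{\omega,\theta}(i,P_i),$$

where $\phi$ and $\psi$ take values in $\mathbb R^D$. Another special case stores $D$ bits per record and scores them against the query by any function.

**Problem 1.** Given $s$, $\varepsilon$ and a class of corpora, what is the least capacity of a retriever with $s$ shared bits and error at most $\varepsilon$? What is the least dimension of such a dual encoder?

**Methods Covered.** For encoder fine-tuning and adaptors, $\theta$ holds the tuned weights. Training and validation sets can be sampled using $\omega$. In our hard corpora, a record's content and pre-trained embedding are determined by $(i,P_i)$, so the encoder has them too.

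NUDGE-M and NUDGE-N also fit the model. Each computes a record's vector from its pre-trained embedding, its own training queries and one global step size, which is stored in $\theta$. In contrast, MaxA-EFT chooses all $n$ vectors jointly, with no limit on how much they depend on the rest of the corpus.

### 3.2 Lower Bound

**Theorem 1.** *There is an absolute constant $c\in(0,1/4]$ with the following property. Let $T\ge1$ be an integer, $n\ge2T+2$, $0<\varepsilon\le c/T$ and $0<\eta\le1$. There is a finite class $\mathcal H$ of $n$-record corpora, in dimension $d=O(\eta^{-2}T^2\log(n/\varepsilon))$, such that:*

*(a) Every corpus in $\mathcal H$ has margin $\eta/(4\sqrt{T+1})$. It is also $(R,\delta)$-separated, where $R$ and $\delta$ depend only on $T$ and $\eta$, and*

$$\frac{R^2}{\delta^2}=\frac{T+(T+1)\eta^2}{(1-\eta/8)^2}.$$

*(b) Every corpus in $\mathcal H$ has unit pre-trained embeddings $u_i$, each determined by $(i,P_i)$. For every $\gamma\in(0,1]$, moving each $u_i$ by a suitable vector of length $\gamma$ gives error zero.*

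*(c) Every retriever with $s\le cn/T^3$ shared bits and error at most $\varepsilon$ on $\mathcal H$ has capacity*

$$D\ge\left(\frac{cn}{T^2\varepsilon}\right)^{T}.$$

The proof (Appx. B.1) has three ideas.

*Records that resemble each other.* A record's queries are the leaves of a randomly labeled tree of depth $T$. Records are arranged in a cycle of phases. Each record has its own private branches, and it also *imports* truncated copies of the private parts of records in the previous phase. A query in an imported copy must be won by the importer. Yet it looks like a query of the exporter unless the exporter has memorized its own leaves. Scores must therefore increase all the way around the cycle, which is impossible.

*Hiding the imports.* A record could escape by scoring imported branches high and private branches low. But the two kinds have the same distribution, and few shared bits say almost nothing about a typical branch. This step is what lets the bound tolerate a linear number of tuned bits.

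*Vetoes.* Each imported copy carries a symbol, the exporter's *veto*, that occurs in none of the exporter's own queries. A non-parametric fine-tuner moves each embedding slightly away from its veto and makes no errors. An encoder cannot find that direction from the record alone.

### 3.3 Upper Bounds

#### 3.3.1 Dual Encoders

The next theorem is a direct use of random-hyperplane hashing (Charikar, 2002), in the spirit of Arriaga and Vempala (2006).

**Theorem 2.** *Let $\rho,\varepsilon\in(0,1)$ and $\ell=\lceil2\pi^2\rho^{-2}\ln(n/\varepsilon)\rceil$. On corpora of margin $\rho$, in any ambient dimension $d$, error at most $\varepsilon$ is achieved by*

*(a) a dual encoder of dimension $\ell$ that tunes $\ell$ bits for each record, so that $s=n\ell$;*

*(b) a dual encoder of dimension $2^\ell$ with $s=0$.*

Part (a) is non-parametric fine-tuning with binary vectors. In part (b), a record's vector is the mean of its own queries after a fixed random lifting. This is the NUDGE-M update direction, computed in a much larger space.

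**Corollary 1.** *Let $\rho\le1/6$, $\varepsilon\le c\rho^2$, $n\ge1/(c\rho^6)$ and $0\le s\le c\rho^6n$. In the worst case over $d$, the least dimension of a dual encoder with $s$ shared bits and error at most $\varepsilon$ on corpora of margin $\rho$ is*

$$(n/\varepsilon)^{\Theta(1/\rho^2)}.$$

*The lower bound already holds for $d=O(\rho^{-4}\log(n/\varepsilon))$.*

*Proof.* The upper bound is Theorem 2(b). For the lower bound, apply Theorem 1 with $\eta=1$ and $T=\lfloor1/(16\rho^2)\rfloor-1$. Then $T\ge1$ and $1/(48\rho^2)\le T\le1/\rho^2$. So the hypotheses hold, and the margin is at least $\rho$. Since $n/\varepsilon\ge T^4/c^2$, part (c) gives $D\ge(n/\varepsilon)^{T/2}$. ∎

The non-parametric side of this gap does not need heavy computation or much data. On a corpus of margin $\rho$, the multiclass perceptron makes at most $2n/\rho^2$ mistakes while keeping one vector in $\mathbb R^d$ per record (Crammer and Singer, 2003).

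#### 3.3.2 Multi-Vector Indexes and the Exact Exponent

With general scoring functions, the exponent of Theorem 1 can be matched exactly. Each record covers most of its queries by balls at several radii. Its score at $q$ is the deepest level at which it covers $q$. A record's queries inside a competitor's ball always fit in a ball whose squared radius is smaller by $\delta^2$. So the record can answer each competing ball one level deeper.

**Theorem 3.** *Let $R\ge\delta>0$, $T=\lfloor R^2/\delta^2\rfloor$ and $\varepsilon\in(0,1)$. There is a deterministic retriever with $s=0$ and error at most $\varepsilon$ on $(R,\delta)$-separated corpora. It stores at most $M=2(Tn/\varepsilon)^T$ vectors of $\mathbb R^d$ per record and has capacity $O(dM\log M)$.*

**Corollary 2.** *Fix a non-integer $\kappa>1$ and let $T=\lfloor\kappa\rfloor$. There are $R,\delta$ with $R^2/\delta^2=\kappa$ such that the following holds. Let $n\ge2T+2$, $\varepsilon\le c/T$ and $0\le s\le cn/T^3$. For some $d=O_\kappa(\log(n/\varepsilon))$, the least capacity for error at most $\varepsilon$ on $(R,\delta)$-separated corpora in $\mathbb R^d$ lies between*

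$$\Omega_\kappa\big((n/\varepsilon)^{\lfloor\kappa\rfloor}\big)\quad\text{and}\quad O_\kappa\big((n/\varepsilon)^{\lfloor\kappa\rfloor}\log^2(n/\varepsilon)\big).$$

*Proof.* Choose $\eta$ small enough that the ratio in Theorem 1(a) is at most $\kappa$, and enlarge $R$ until it equals $\kappa$. Apply Theorems 1 and 3. ∎

In this range, shared-parameter fine-tuning reduces the worst-case capacity by at most a polylogarithmic factor.

## 4 Related Work

Several works study the dimension needed for retrieval. Luan et al. (2021) relate dimension to margin through random projection. Weller et al. (2025) use sign-rank and test freely optimized embeddings. Bangachev et al. (2026) study margin and dimension for a given relevance matrix, and Agarwal et al. (2026) separate single-vector from multi-vector representations. These results concern which representations exist for a given corpus. Our hard corpora have small single-vector representations with large margin, and the obstacle is producing them one record at a time. Wikum et al. (2026) identify a different obstacle in geometrically easy instances, the hardness of learning a query encoder for a frozen index. Morris and Rush (2024) show empirically that letting a document encoder see other documents can help.

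The closest formal model is that of Goldberg (2001, 2006), in which each class learns a scoring function from its own examples and the highest score wins. Long, Servedio and Simon (2007) separate generative from discriminative learning in a related framework. Yu et al. (2020) study training from positive examples with a coordinating server. These works ask what can be learned from samples. We give each record its exact distribution, allow a linear amount of corpus-dependent advice, and determine how large the scoring function must be.

Our proofs use several known ideas. Summing failure probabilities around a cycle is familiar from chained Bell inequalities (Braunstein and Caves, 1990). The use of the chain rule and Pinsker's inequality to show that a little information barely affects a typical coordinate follows work on parallel repetition (Raz, 1998). The decrease in squared radius in Theorem 3 is analogous to the progress arguments for the perceptron (Novikoff, 1962) and for core-sets of enclosing balls (Bădoiu and Clarkson, 2003).

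## 5 Conclusion

Choosing record embeddings jointly can save exponentially many dimensions over every method that encodes records separately and tunes at most a small constant number of shared bits per record. The saving belongs to the joint problem MaxA-EFT. Updates that use only a record's own queries and a global step size are subject to the same lower bound as encoders.

The results are worst-case statements about top-1 error, and the constants are not optimized. The exponent $T$ is proved for error below $c/T$, and models with more tuned bits than records are not covered. The hard records have long descriptions, as they must, since an encoder could store a short one. Future work includes top-$k$ retrieval and, for fixed margin, the logarithmic window of values of $s$ in which the dimension drops.

## A Appendix Overview

- Appx. B.1 builds the hard corpora and proves Theorem 1.
- Appx. B.2 and B.3 prove Theorems 2 and 3.
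- Appx. B.4 proves the three lemmas used in Appx. B.1.

## B Proofs

### B.1 Proof of Theorem 1

**Setup.** Let

$$L=T+1,\qquad N=2L,\qquad h=\lfloor n/N\rfloor,\qquad b=\Big\lfloor\frac{h}{48N\varepsilon}\Big\rfloor .$$

Then $4\le N\le4T$, $h\ge1$ and $h\ge n/(2N)$. For small enough $c$, the hypotheses give $\varepsilon\le1/(96N)$ and $s\le h/(24N)^2$. In particular,

$$b\ge h\qquad\text{and}\qquad b\ge\frac{n}{192N^2\varepsilon}. \tag{1}$$

Let $\Sigma$ be an alphabet of size $\lceil(6Tnb^T)^2/\varepsilon\rceil$. A *fresh* symbol is uniform on $\Sigma$ and independent of all others.

**Words and Queries.** A *word* has $L$ blocks indexed modulo $L$. Each block has a *key* slot and a *veto* slot, and each slot holds one symbol.

Put $\alpha=\eta/8$. Assign each symbol a unit code vector in dimension $O(\alpha^{-2}\log|\Sigma|)$, so that distinct codes have inner product at most $\alpha$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

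The query of a word is the concatenation of the codes of its $2L$ symbols, with veto slots multiplied by $\eta$, all divided by $\Lambda=\sqrt{L(1+\eta^2)}$. It is a unit vector in dimension $O(\eta^{-2}T^2\log(n/\varepsilon))$. We identify words with their queries.

**Branches and Records.** A *branch* is a complete $b$-ary tree with $T$ levels. Its root is at level 1, and its $b^{T-1}$ leaves are at level $T$. Every node has a *label*, which is a (key, veto) pair. Every leaf also has one further symbol, its *filler*.

A record of *phase* $a\in\mathbb Z_N$ is specified by a symbol $\sigma$, its *tag*, and a list of branches. Each leaf gives a word:

$$\text{block } a=(\sigma,\ \text{filler of the leaf}),\qquad \text{block } a-t=\text{label of its level-}t\text{ ancestor}\quad(1\le t\le T). \tag{2}$$

Here a leaf is its own level-$T$ ancestor, and phases are reduced modulo $L$ when used as block indices. The record's distribution is that of the word of a uniformly random leaf.

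**The Random Corpus.** A *seed* $X$ consists of a tag $\sigma$, a veto $\tau$, $b$ *private* branches and $b^{T-1}$ spare symbols, all fresh.

Its *exported branch* $B(X)$ has a root labeled $(\sigma,\tau)$. Below the root hang the $b$ private branches with their leaves deleted. The spare symbols serve as fillers. When $T=1$, only the root remains. In all cases $B(X)$ is a uniformly random branch.

For each $(a,i)\in\mathbb Z_N\times[h]$, independently draw a seed $X_{a,i}$ and a set $J_{a,i}\subseteq[h]$. The size of $J_{a,i}$ is a uniform integer in $(h/2,h]$, and the set is uniform given its size. Write $Y_{a,i}=(X_{a,i},J_{a,i})$.

Record $(a,i)$ has phase $a$. It has the tag and private branches of $X_{a,i}$, together with the *imported* branches $B(X_{a-1,l})$ for $l\in J_{a,i}$.

Add $n-Nh$ padding records, each a single word of fresh symbols. For a padding record we take $a=0$, call the key of block 0 its tag, and give it a fresh veto. No record imports it. Number all the records by $[n]$ in a fixed way.

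At most $6Tnb^T$ fresh symbols are drawn, so they are all distinct with probability at least $1-\varepsilon/2$. Let $\mathcal H$ be the set of corpora obtained when they are distinct.

**Parts (a) and (b).** Fix a record of phase $a$ with tag $\sigma$ and veto $\tau$. Let $u$ be the code of $\sigma$ placed in the key slot of block $a$. Let $v$ be the code of $\tau$ placed in the veto slot of block $a$. The vector $u$ can be read from any word of the record.

The symbol $\sigma$ occurs only in the record's own words and in words from its exported branch. The symbol $\tau$ occurs only in the latter. Hence, for $0<\gamma\le1$,

$$\Lambda\,q\cdot(u-\gamma v)\ \begin{cases}\ge1-\gamma\eta\alpha&\text{if } q \text{ belongs to the record},\\ =1-\gamma\eta&\text{if } q \text{ comes from its exported branch},\\ \le2\alpha&\text{for every other query of the corpus.}\end{cases}$$

The first value exceeds the other two, which proves (b).

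For $\gamma=1$ the difference is at least $\min(\eta-\eta\alpha,\,1-3\alpha)\ge5\eta/8$. The unit vectors $(u-v)/\sqrt2$ therefore have margin at least $5\eta/(8\sqrt2\Lambda)\ge\eta/(4\sqrt L)$.

Every query of the record is at distance $R=\sqrt{T+L\eta^2}/\Lambda$ from $u/\Lambda$. Since $N\ge4$, two records never import each other. If this record is not imported by a second one, then $q\cdot u=1/\Lambda$ on its own queries and $q\cdot u\le\alpha/\Lambda$ on those of the second. So all hulls are $\delta=(1-\alpha)/\Lambda$ apart. This proves (a).

**A Bound for Fixed Encoders.** A *core* $Z$ consists of a tag and $b+1$ branches, numbered $0,\dots,b$. We address a node by its branch number followed by its path from the root. The level-$t$ nodes of branches $1,\dots,b$ are thus the strings in $[b]^t$. Let $x_a(Z,\lambda)$ be the word (2) of leaf $\lambda$ in phase $a$.

The *successor* $Z'$ of $Z$ is the following random core.

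- The key of node $1$ is the tag of $Z$.
- For $1\le t\le T-1$ and $y\in[b]^t$, node $(1,y)$ has the label of node $y$ of $Z$.
- Every other symbol is fresh.

**Lemma 1.** *For each $a\in\mathbb Z_N$, let $F_a$ map cores into a family of scoring functions of pseudo-dimension at most $D$, where $1\le D\le b^T$. Suppose $F_a$ is unchanged by reordering branches or the children of any node. Give the phases distinct fixed indices for breaking ties. Let $Z$ be a uniform core, $Z'$ its successor, and $\nu$ an independent uniform element of $[b]^{T-1}$. Define*

$$\tilde p_a=\Pr\big[F_a(Z)\text{ outranks }F_{a+1}(Z')\text{ at }x_{a+1}(Z',(1,\nu))\big].$$

*Then $\sum_a\tilde p_a\ge\frac12-4N(D/b^T)^{1/4}$.*

**Removing the Dependence on $\theta$.** Fix a retriever and a value of $\omega$. Extend the retriever arbitrarily to corpora outside $\mathcal H$, keeping the same function families. Then $\theta$ is a function of the random corpus.

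A *split* is a pair $(I,i)$ obtained by drawing a set $J$ with the law of $J_{a,i}$, choosing $i$ uniformly in $J$, and putting $I=J\setminus\{i\}$. The element $i$ is uniform on $[h]$.

**Lemma 2.** *Fix a phase $a$ and a split $(I,i)$ independent of the corpus. Let $V$ consist of $\theta$, $I$, $i$, the variables $(Y_{a,l})_{l\in I}$, the variables $Y_{a',l}$ for all $a'\ne a$, and the padding. Let $Y^*$ be an independent copy of $Y_{a,i}$. Then $(V,Y_{a,i})$ and $(V,Y^*)$ are within total variation distance $\sqrt{s/h}$.*

For each $a$, consider the following experiment. Choose $i\in[h]$ uniformly, and then $i'\in J_{a+1,i}$ uniformly. Let $q$ be a uniform query of record $(a+1,i)$ from its imported branch $B(X_{a,i'})$. Let $p_a$ be the probability that record $(a,i')$ outranks record $(a+1,i)$ at $q$.

Imported branches carry at least a fraction $h/(2b+h)\ge h/(3b)$ of the mass of each non-padding record. Therefore

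$$\mathbb E\,\mathrm{err}\ \ge\ \frac hn\cdot\frac h{3b}\sum_ap_a\ \ge\ \frac{h}{6Nb}\sum_ap_a. \tag{3}$$

In the experiment, also choose $i''\in J_{a,i'}$ uniformly. The phases $a+1$, $a$ and $a-1$ are distinct. We make three replacements in the description of the two competing records. Throughout, $\theta$ keeps the value computed from the original corpus.

1. Replace $Y_{a+1,i}$ by an independent copy. The experiment uses no other variable of phase $a+1$, so Lemma 2 applies, with $I$ discarded. Now $(J_{a+1,i}\setminus\{i'\},\,i')$ is a split independent of the corpus.
2. Replace $Y_{a,i'}$ by an independent copy. The other variables used from phase $a$ are indexed by the set in that split, so Lemma 2 applies. Now $(J_{a,i'}\setminus\{i''\},\,i'')$ is another independent split.
3. Replace $Y_{a-1,i''}$ by an independent copy, using Lemma 2 with this second split.

Each replacement changes the probability by at most $\sqrt{s/h}$.

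We now describe the resulting experiments for all $a$ together. Draw the corpus, and an independent split $(I_a,i_a)$ for every phase. Let $W$ denote all of this data, which determines $\theta$. For a core $Z$, form the phase-$a$ record consisting of $Z$ and the further branches $B(X_{a-1,l})$, $l\in I_{a-1}$. Let $F_a(Z)$ be the function that the encoder gives this record, using parameters $\theta$ and the index of $(a,i_a)$. For fixed $W$, these maps satisfy the hypotheses of Lemma 1 whenever $D\le b^T$.

After the replacements, the experiment for $a$ uses a uniform index and two splits, all independent of each other and of the corpus. We may take them to be $i_{a+1}$, $(I_a,i_a)$ and $(I_{a-1},i_{a-1})$. It also uses three independent new seeds $X^+,X,X^-$, from steps 1, 2 and 3 respectively.

- The phase-$a$ record has the core $Z$ made of the tag of $X$, its private branches as branches $1,\dots,b$, and $B(X^-)$ as branch 0. This core is uniform.
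- The phase-$(a+1)$ record has the core $Z'$ made of the tag of $X^+$, its private branches as branches $0,2,\dots,b$, and $B(X)$ as branch 1. The veto and spare symbols of $X$ are not used in $Z$. So $Z'$ is distributed as the successor of $Z$.

The pair $(Z,Z')$ is independent of $W$, and the query is a uniform leaf of branch 1 of $Z'$. The resulting probability is therefore $\mathbb E_W\,\tilde p_a$. By Lemma 1,

$$\sum_ap_a\ \ge\ \frac12-4N\Big(\frac D{b^T}\Big)^{1/4}-3N\sqrt{\frac sh}. \tag{4}$$

**Part (c).** Suppose $D\le b^T/(32N)^4$. Each subtracted term in (4) is then at most $1/8$. By (3),

$$\mathbb E\,\mathrm{err}\ge\frac{h}{24Nb}\ge2\varepsilon .$$

This holds for every $\omega$, and so also on average over $\omega$. Corpora outside $\mathcal H$ contribute at most $\varepsilon/2$. Hence some corpus in $\mathcal H$ has expected error greater than $\varepsilon$.

Error at most $\varepsilon$ thus requires $D>b^T/(32N)^4$. We have $(32N)^4\le(128T)^4\le2^{28T}$. Together with (1), this proves (c) for a small enough absolute constant $c$. ∎

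### B.2 Proof of Theorem 2

Let $\omega$ consist of independent standard Gaussian vectors $g_1,\dots,g_\ell$, and put $H(z)=(\operatorname{sign}(g_t\cdot z))_{t\le\ell}$. For unit vectors $q$ and $w$,

$$\mathbb E[H(q)_tH(w)_t]=1-2\angle(q,w)/\pi .$$

**Part (a).** Let $w_1,\dots,w_n$ witness the margin. Store $H(w_1),\dots,H(w_n)$ in $\theta$, and use $f_i(q)=H(q)\cdot H(w_i)$.

Fix $q\in\operatorname{supp}P_i$ and $j\ne i$. Cosine is decreasing and 1-Lipschitz on $[0,\pi]$, so $\angle(q,w_j)-\angle(q,w_i)\ge\rho$. Thus $(f_i(q)-f_j(q))/2$ is a sum of $\ell$ independent variables in $[-1,1]$, each with mean at least $\rho/\pi$. Hoeffding's inequality gives

$$\Pr[f_j(q)\ge f_i(q)]\le e^{-\ell\rho^2/(2\pi^2)}\le\varepsilon/n .$$

A union bound over $j$ proves (a).

**Part (b).** Let $\phi(q)\in\mathbb R^{2^\ell}$ be the indicator vector of $H(q)$, and let $\psi(P_i)=\mathbb E_{q'\sim P_i}\phi(q')$. Then

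$$f_i(q)=\Pr_{q'\sim P_i}[H(q')=H(q)].$$

For every $\omega$, returning a record with the largest such score minimizes the error among all rules that depend on $q$ only through $H(q)$. The rule in (a) is one of these. ∎

### B.3 Proof of Theorem 3

**Setup.** Let $\beta=Tn/\varepsilon\ge2$ and $r_t=\sqrt{R^2-t\delta^2}$ for $0\le t\le T$. Then $r_T<\delta$. If $z'$ is the projection of a point $z$ onto $K_i$, then

$$\|q-z'\|^2\le\|q-z\|^2-\|z-z'\|^2\qquad\text{for all }q\in K_i. \tag{5}$$

**The Index.** At each level $t$, record $i$ chooses closed balls of radius $r_t$ with centers in $K_i$.

At level 0 it takes one ball containing $K_i$, which exists by (5). At level $t\ge1$ it repeatedly adds a ball containing $P_i$-mass at least $\beta^{-t}$ not yet covered at that level. It stops when no such ball remains.

Level $t$ has at most $\beta^t$ balls, so there are at most $2\beta^T=M$ in total. Let $f_i(q)$ be the largest level that covers $q$, or $-1$ if there is none.

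**Error.** Let $q\in\operatorname{supp}P_i$, so that $f_i(q)\ge0$. For $j\ne i$, all centers of record $j$ are at distance at least $\delta>r_T$ from $q$. Hence $f_j(q)\le T-1$.

If $j$ outranks $i$ at $q$, put $t=f_j(q)$. Then $0\le t\le T-1$, the query lies in a level-$t$ ball of record $j$, and record $i$ does not cover it at level $t+1$.

Fix a level-$t$ ball of record $j$. Let $z$ be its center and $z'$ the projection of $z$ onto $K_i$. Since $\|z-z'\|\ge\delta$, inequality (5) puts every query of record $i$ in this ball within distance $r_{t+1}$ of $z'$. By the stopping rule, those not covered at level $t+1$ have mass less than $\beta^{-t-1}$.

There are at most $n\beta^t$ competing balls at each of the $T$ levels. So the error is at most $Tn/\beta=\varepsilon$.

**Capacity.** Reserve $\lfloor\beta^t\rfloor$ balls for level $t$, and treat unused balls as empty. Balls in $\mathbb R^d$ have VC dimension $d+1$. By Sauer's lemma, they produce at most $(em/(d+1))^{(d+1)M}$ joint membership patterns on any $m\ge d+1$ queries. These patterns determine the scores. Shattering $m$ query–threshold pairs requires this count to be at least $2^m$, which forces $m=O(dM\log M)$. ∎

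### B.4 Proof of Technical Lemmas

#### B.4.1 Proof of Lemma 1

We use the following standard bound, proved in Appx. B.4.3.

**Lemma 3.** *Let $\xi_1,\dots,\xi_m$ be independent random elements of a finite set, and let $\mu$ be the average of their laws. If a class $\mathcal C$ of subsets has VC dimension at most $D$, where $1\le D\le m$, then*

$$\mathbb E\sup_{E\in\mathcal C}\Big(\frac1m\sum_{l}\mathbf 1[\xi_l\in E]-\mu(E)\Big)\le4(D/m)^{1/4}.$$

**Linking a Core to Its Successor.** For $\nu\in[b]^{T-1}$ and $\zeta=(\zeta_1,\zeta_2,\zeta_3)\in\Sigma^3$, obtain $Z'[\nu,\zeta]$ from $Z'$ by overwriting three symbols:

- the tag becomes $\zeta_1$;
- the filler of leaf $(1,\nu)$ becomes $\zeta_2$;
- the veto of node $1$ becomes $\zeta_3$.

All three were fresh in $Z'$.

For a leaf $\lambda\in[b]^T$ of $Z$, let $\lambda^-$ be $\lambda$ without its last entry. Let $\zeta^\lambda$ be the triple (key, veto, filler) at $\lambda$. Then

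$$x_{a+1}\big(Z'[\lambda^-,\zeta^\lambda],\,(1,\lambda^-)\big)=x_a(Z,\lambda). \tag{6}$$

To check this, note that $a+1\equiv a-T\pmod L$. On both sides, block $a+1$ is the label of $\lambda$, and block $a$ is the tag of $Z$ paired with the filler of $\lambda$. For $1\le t\le T-1$, block $a-t$ on both sides is the label of the level-$t$ ancestor of $\lambda$.

Let $p^\circ_a$ be the probability that $F_a(Z)$ outranks $F_{a+1}(Z'[\lambda^-,\zeta^\lambda])$ at the word (6). It does not depend on $\lambda$. Indeed, an automorphism of the tree on $[b]^T$ can be applied simultaneously to branches $1,\dots,b$ of $Z$ and to branch 1 of $Z'$. This preserves the joint law and both scoring functions.

**Linking Changes Little.** Let $\Omega$ consist of all symbols of $Z$ and $Z'$ except the triples $\zeta^\lambda$, $\lambda\in[b]^T$. The successor copies none of these triples. So, given $\Omega$, they are independent and uniform.

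Fix $\Omega$. For each pair $(\nu,\zeta)$, the word and threshold

$$x(\nu,\zeta)=x_{a+1}\big(Z'[\nu,\zeta],(1,\nu)\big),\qquad t(\nu,\zeta)=F_{a+1}\big(Z'[\nu,\zeta]\big)\big(x(\nu,\zeta)\big)$$

are now fixed. Let $E$ be the set of pairs $(\nu,\zeta)$ with $F_a(Z)(x(\nu,\zeta))\ge t(\nu,\zeta)$. Use strict inequality if ties favor phase $a+1$.

The set $E$ depends on the triples, but it always lies in a fixed class of VC dimension at most $D$. The $b^T$ variables $(\lambda^-,\zeta^\lambda)$ are independent, and their average law $\mu$ is uniform on $[b]^{T-1}\times\Sigma^3$.

Overwriting fresh symbols by an independent uniform $\zeta$ does not change the law of $(Z,Z',\nu)$. Hence

$$\tilde p_a=\mathbb E\,\mu(E),\qquad p_a^\circ=\mathbb E\,\frac1{b^T}\sum_\lambda\mathbf 1[(\lambda^-,\zeta^\lambda)\in E].$$

Applying Lemma 3 for each $\Omega$ gives

$$\tilde p_a\ge p_a^\circ-4(D/b^T)^{1/4}. \tag{7}$$

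**Going Around the Cycle.** Take $\lambda=(1,\dots,1)$, so that $(1,\lambda^-)=\lambda$. Let $Z_0$ be a uniform core. For $0\le a<N$, let $Z_{a+1}=Z_a'[\lambda^-,\zeta^\lambda]$, where $Z_a'$ is a successor of $Z_a$ and $\zeta^\lambda$ is read from $Z_a$.

Each symbol of $Z_{a+1}$ is either fresh or copied from a position of $Z_a$, and no position is copied twice. So every $Z_a$ is uniform. By (6), the word $x=x_a(Z_a,\lambda)$ is the same for all $a$.

Call the positions that make up this word the *spine*. They are the tag, the labels on the path to $\lambda$, and the filler of $\lambda$. A symbol of $Z_{a+1}$ off the spine is either fresh, or copied from a label of $Z_a$ that is off the spine and one level closer to the root. There are only $T<N$ levels, so the symbols of $Z_N$ off the spine are independent of $Z_0$.

Since $L$ divides $N$, the cores $Z_0$ and $Z_N$ have identical spines. They are therefore independent and identically distributed given $x$, and

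$$\Pr\big[F_0(Z_0)(x)<F_0(Z_N)(x)\big]\le\tfrac12 .$$

Suppose $F_{a+1}(Z_{a+1})$ outranks $F_a(Z_a)$ at $x$ for every $a<N$. Then the pair (score, $-$index) increases strictly in lexicographic order along the chain. The first and last terms both have phase 0, and hence the same index. So $F_0(Z_0)(x)<F_0(Z_N)(x)$.

Thus, with probability at least $1/2$, some $F_a(Z_a)$ outranks $F_{a+1}(Z_{a+1})$ at $x$. A union bound gives $\sum_ap_a^\circ\ge1/2$. Summing (7) over $a$ finishes the proof. ∎

#### B.4.2 Proof of Lemma 2

Generate the split from a uniform permutation $\pi$ of $[h]$ and an independent uniform integer $k\in(h/2,h]$. Put $I=\{\pi(1),\dots,\pi(k-1)\}$ and $i=\pi(k)$.

Let $U$ consist of the variables of the other phases and the padding. Write $\mathcal I$ for mutual information in nats. For each fixed $\pi$, the chain rule gives

$$\sum_{k=1}^h\mathcal I\big(Y_{a,\pi(k)};\theta\ \big|\ Y_{a,\pi(1)},\dots,Y_{a,\pi(k-1)},U\big)\le s\ln2 .$$

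The terms are nonnegative, and $k$ is uniform over at least $h/2$ values. Moreover, $Y_{a,\pi(k)}$ is independent of $(\pi,k,Y_{a,\pi(1)},\dots,Y_{a,\pi(k-1)},U)$. This tuple together with $\theta$ determines $V$. Hence

$$\mathcal I(Y_{a,i};V)\le\frac{2s\ln2}{h}.$$

The left side is the relative entropy of the law of $(V,Y_{a,i})$ with respect to that of $(V,Y^*)$. By Pinsker's inequality, their total variation distance is at most $\sqrt{(s\ln2)/h}\le\sqrt{s/h}$. ∎

#### B.4.3 Proof of Lemma 3

Symmetrization, which needs only independence, bounds the expectation by twice the expected Rademacher average of $\mathcal C$ on the sample. By Sauer's lemma, $\mathcal C$ has at most $G=(em/D)^D$ membership patterns on any sample. By Massart's lemma, the Rademacher average of $G$ vectors in $\{0,1\}^m$ is at most $\sqrt{2\ln G/m}$. For both facts, see Shalev-Shwartz and Ben-David (2014, Chs. 6 and 26).

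Since $1+\ln y\le2\sqrt y$ for $y\ge1$, we have $\ln G\le2\sqrt{Dm}$. The expectation is therefore at most $2\sqrt{4\sqrt{D/m}}=4(D/m)^{1/4}$. ∎
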